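\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\soft}{soft}

\title{Concave Regularization without Upper Sparse Eigenvalues:\\
Sparsity, Uniqueness and Computation of the Global Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
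Zhang and Zhang proved that the global solution of concave penalized least squares is accurate and
sparse, and that it is the only sparse local solution. Their theory bounds the sparse eigenvalues
of the design on both sides, which excludes predictors with a common factor. Later work removed the
upper bound from the error estimates. We remove it from the remaining conclusions, for Gaussian
noise and with no condition on the signal strength. For an $s$-sparse target and every design, the
global MCP, SCAD and capped-$\ell_1$ solutions select models of dimension $O(s\ln(ep/s))$, and we
find the exact worst-case constant. If a lower sparse eigenvalue of this order exceeds the
concavity of the penalty by a fixed margin, then the global solution is the only local solution
with small loss, sparse or not, and gradient iterations from the Lasso converge to it linearly.
This order cannot be reduced. For Gaussian designs the same conclusions hold when
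$s\ln(ep/s)=o(n)$, however large the top eigenvalue of the covariance matrix is.
\end{abstract}

\section{Introduction}

Suppose that we observe an $n\times p$ matrix $X=(x_1,\ldots,x_p)$ and a response
\[
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\]
where the support $S$ of $\beta\in\R^p$ has at most $s$ elements, $1\le s\le p$. The dimension $p$
may be much larger than $n$, and the nonzero coefficients may be arbitrarily small. We study
minimizers $\hb$ of
\begin{equation}\label{loss}
L(b)=\frac1{2n}\|y-Xb\|_2^2+\rho(b),\qquad \rho(b)=\sum_{j=1}^p\rho(b_j),
\end{equation}
where the penalty $\rho(t)$ is concave in $|t|$. Since $L$ is not convex, an error bound for $\hb$
leaves three questions open: how many variables $\hb$ selects, whether $L$ has competing local
solutions, and whether $\hb$ can be computed. Zhang and Zhang \cite{ZZ} answered them for designs
whose small submatrices are well conditioned. This paper answers them when the submatrices are only
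bounded away from singularity, and answers the first one for all designs.

\section{Survey of Existing Results}

\subsection{Terminologies}

We write $\|\cdot\|$ for the Euclidean norm, $X_A$ for the columns of $X$ indexed by $A$, $P_A$ for
the projection onto their span, and $\Sh=\supp(\hb)$. The lower and upper sparse eigenvalues
$\kappa_-(m)$ and $\kappa_+(m)$ are the minimum and maximum of $\|Xu\|^2/n$ over unit vectors with
at most $m$ nonzero entries. Soft thresholding is $\soft(z,\lam)=\sgn(z)(|z|-\lam)_+$, applied
coordinatewise. A \emph{global solution} is any minimizer of \eqref{loss}.

Our main examples are the MCP \cite{MCP}, the capped-$\ell_1$ penalty \cite{TZ} and the SCAD
penalty \cite{FL}. For $t>0$ their derivatives are, respectively,
\[
(\lam-t/\gamma)_+,\qquad \lam I(t<\gamma\lam/2),\qquad
\min\{\lam,(\gamma\lam-t)_+/(\gamma-1)\}.
\]
We take $\gamma>1$ for the first two and $\gamma>2$ for SCAD. Each equals $\gamma^*\lam^2$ for
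$|t|\ge\gamma\lam$, where $\gamma^*=\gamma/2$ for the first two and $\gamma^*=(\gamma+1)/2$ for
SCAD.

\subsection{Previous Results}

The theory in \cite{ZZ} has three steps. Theorem 1 there bounds the error of $\hb$, and Theorem 2
bounds $|\Sh|$. Convexity of $L$ on small models then shows that $\hb$ is the only sparse local
solution, and Theorem 7 shows that descent from the Lasso ends at a sparse local solution. For the
three penalties above, Theorems 2 and 7 need an $m$ for which $s\kappa_+(m)/m$ is small. A further
upper eigenvalue condition is used to verify their assumption on the noise, called null
consistency. If all pairs of predictors have correlation $r>0$, then $\kappa_+(m)\ge rm$ for
$m\le p$, and these theorems do not apply once $s$ exceeds a constant. Upper sparse eigenvalues
also appear in the sparsity bound of Pan and Zhang \cite{PZ} and in the path-following analyses
\cite{MCP,WLZ}.

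For error bounds, upper eigenvalues are now known to be unnecessary. She \cite{She} bounded the
prediction error of the global solution with no regularity condition. Loh and Wainwright
\cite{LW15} showed under restricted strong convexity that all stationary points in an $\ell_1$ ball
are within the statistical error of $\beta$. Feng and Zhang \cite{FZ} obtained error bounds for a
class of local solutions under the restricted eigenvalue condition alone, and selection consistency
for strong signals. Such bounds do not say that two local solutions coincide. Loh and Wainwright
\cite{LW17} proved uniqueness under a dual feasibility condition, which forces the solution to be
supported in $S$ and is verified from signal strength or incoherence. We know of no uniqueness
theorem for $p\gg n$ that covers both weak signals and unbounded $\kappa_+$.

The closest result on model size is due to Bellec and Zhang \cite{BZ}. For the Lasso, they used
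Stein's formula to prove $E|\Sh|\lesssim s\ln(ep/s)$ under the restricted eigenvalue condition. We
take from them the idea of bounding the model size through the degrees of freedom. Their argument
uses the weak differentiability of the fit, whereas the global solution of \eqref{loss} can jump.

\section{High-Level Description of Main Results}

Take $\lam\asymp\sigma\sqrt{\ln(ep/s)/n}$. Theorem \ref{th:size} shows that for a bounded concave
penalty the selected model has dimension $O(s\ln(ep/s))$. It assumes nothing about $X$ beyond
column normalization.

Theorem \ref{th:unique} is the main result. Its only other condition on $X$ is that
$\kappa_-(Cs\ln(ep/s))$ exceeds the concavity of the penalty by a fixed margin. The global solution
is then unique, sparse and rate optimal. It is the only local solution in a level set that contains
$\beta$ and the Lasso, and a gradient method computes it in polynomial time.

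For Gaussian designs, checking this eigenvalue condition directly would cost an extra logarithm in
the sample size. Theorem \ref{th:gauss} avoids the loss. It needs only $s\ln(ep/s)=o(n)$, the
condition for the minimax estimation error to vanish \cite{RWY}.

With bounded $\kappa_+$, the order in \cite{ZZ} is $s$ and sub-Gaussian noise is allowed. Our
arguments use the Gaussian density, and the order is $s\ln(ep/s)$. Theorem \ref{th:sharp} shows
that this logarithm is necessary once $\kappa_+$ is unrestricted, both for the model size and for
uniqueness. It also gives the exact worst-case model dimension.

The idea behind uniqueness is as follows. The difference between $\hb$ and a second local solution
must be spread over many coordinates, because of the lower eigenvalue bound. Sampling those
coordinates at random yields exponentially many well separated near-minimizers of $L$. A Gaussian
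inequality (Lemma \ref{lem:near}) shows that there cannot be so many.

\section{Technical Statements of the Main Results}

\subsection{General Assumptions and Definitions}

Except in Theorem \ref{th:gauss}, $X$ is deterministic with $\|x_j\|\le\sqrt n$ for all $j$. The
following assumption is in force throughout. The threshold level is the one defined in \cite{ZZ}.

\begin{assumption}\label{ass}
The penalty is even, $\rho(0)=0$, and $\rho$ is nondecreasing and concave on $[0,\infty)$. For some
$\eta\in(0,1)$, its threshold level satisfies
\[
\lam:=\inf_{t>0}\Big\{\frac t2+\frac{\rho(t)}t\Big\}\ge\frac{\lam_0}{\eta},\qquad
\lam_0:=\frac{\sigma}{\sqrt n}\Big(1+\sqrt{2\ln(ep/s)}\Big).
\]
\end{assumption}

A level $\lam$ that is admissible for $s=1$ is admissible for all $s$, so $s$ need not be known.

\begin{definition}
The maximum concavity $\kappa^*$ is the least $\kappa\ge0$ such that $\rho(t)+\kappa t^2/2$ is
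convex.
\end{definition}

Thus $\kappa^*=1/\gamma$ for the MCP and $\kappa^*=1/(\gamma-1)$ for SCAD. Suppose that
$\kappa^*\le1$. Then $\rho'(0+)=\lam$, and $q(t)=\lam|t|-\rho(t)$ is convex and $\lam$-Lipschitz,
with a $\kappa^*$-Lipschitz derivative. We put $q(b)=\sum_jq(b_j)$, write $q'(b)$ for its gradient,
and set
\[
\partial L(b)=X^\top(Xb-y)/n-q'(b)+\lam\,\partial\|b\|_1 .
\]
A \emph{local solution} is a point with $0\in\partial L(b)$. Every local minimizer is one.

\subsection{Sparsity of the Global Solution}

\begin{theorem}\label{th:size}
Let $R=n\rho(\beta)/\sigma^2$, $x>0$ and $0<t\le1$. With probability at least $1-3e^{-x}$, every
global solution satisfies
\begin{align}
\frac{\|X\hb-X\beta\|^2}{2\sigma^2}+\frac{n\rho(\hb)}{\sigma^2}
&\le\frac{R+4(s+x)/\eta}{1-\eta},\label{pred}\\
\rank(X_{\Sh})&\le\frac{\eta+3t}{1-\eta}\,R+\frac{16(s+x)}{\eta(1-\eta)}+\frac{2x}t .\label{size}
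\end{align}
Moreover, $|\Sh|=\rank(X_{\Sh})$ for every sparsest global solution. The same is true for every
global solution if $\rho$ is not linear on any interval $[0,t_0]$ with $t_0>0$.
\end{theorem}

The prediction bound \eqref{pred} is of the type proved in \cite{She}; the new assertion is
\eqref{size}. Taking $t=1$ and $x=s\ln(ep/s)$ gives the following.

\begin{corollary}
For the MCP with $\lam=\lam_0/\eta$ and any design, with probability at least $1-3(s/(ep))^s$,
every global solution has $|\Sh|\le C(\eta,\gamma)\,s\ln(ep/s)$.
\end{corollary}

\subsection{Uniqueness and Computation}

Let $\hb^{(\ell_1)}$ be a Lasso solution, that is, a global solution for the penalty $\lam|t|$. Fix
a number $D\ge n\lam^2s/\sigma^2$ and define
\[
\cB=\Big\{b\in\R^p:\ L(b)\le\max\big(L(\beta)+\sigma^2D/n,\ L(\hb^{(\ell_1)})\big)\Big\}.
\]
For $\lam=\lam_0/\eta$ one can take $D\asymp s\ln(ep/s)$.

\begin{theorem}\label{th:unique}
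For $\eta,\mu\in(0,1)$ there is a constant $C=C(\eta,\mu)$ with the following property. If
\begin{equation}\label{cond}
\kappa_-(CD)\ge\kappa^*+\mu,
\end{equation}
then the following statements hold together with probability at least $1-5e^{-D}$.
\begin{itemize}
\item[(i)] There is exactly one global solution $\hb$, and
\[
|\Sh|+\frac n{\sigma^2}\Big\{\|X\hb-X\beta\|^2/n+\|\hb-\beta\|^2+\lam\|\hb-\beta\|_1\Big\}\le CD .
\]
\item[(ii)] For all $b\in\cB$ and $g\in\partial L(b)$,
\[
\|b-\hb\|\le\frac2\mu\|g\|,\qquad
\frac\mu4\|b-\hb\|^2\le L(b)-L(\hb)\le\frac4{\mu^2}\|g\|^2 .
\]
In particular, $\hb$ is the only local solution in $\cB$.
\item[(iii)] Let $\Lambda\ge\max\{1,\lam_{\max}(X^\top X/n)\}$, for example $\Lambda=p$. For any
$b^0\in\cB$, for example the Lasso, the iterates
\[
b^{i+1}=\soft\Big(b^i+\Lambda^{-1}\big\{X^\top(y-Xb^i)/n+q'(b^i)\big\},\ \lam/\Lambda\Big)
\]
satisfy $L(b^i)-L(\hb)\le(C\sigma^2D/n)\{1+\mu^2/(32\Lambda)\}^{-i}$.
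\end{itemize}
\end{theorem}

\begin{remark}
The points in (ii) and the iterates in (iii) may be dense, and the limit in (iii) is the exact
global solution. If $\min_{j\in S}|\beta_j|\ge\gamma\lam$ for the MCP or SCAD, then the least
squares estimator on $S$ has loss at most $L(\beta)$. By (ii), it is the global solution whenever
it is a local solution.
\end{remark}

\subsection{Gaussian Designs}

\begin{theorem}\label{th:gauss}
Let the rows of $X$ be iid $N(0,\Sigma)$ and independent of $\varepsilon$. Suppose that, for some
$\mu\in(0,1)$,
\[
\lam_{\min}(\Sigma)\ge\kappa^*+\mu,\qquad\max_j\Sigma_{jj}\le1-\mu .
\]
Then there is $C=C(\eta,\mu)$ such that (i)--(iii) of Theorem \ref{th:unique} hold with probability
at least $1-C(e^{-D}+D/n)$.
\end{theorem}

The bound on $\Sigma_{jj}$ is a choice of scale that makes $\|x_j\|\le\sqrt n$ likely. The largest
eigenvalue of $\Sigma$ may be of order $p$, as it is in factor models.

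\subsection{Sharpness}

Let $c_\rho=\gamma-1$ for the MCP, $c_\rho=\gamma$ for the capped-$\ell_1$ penalty, and
$c_\rho=\gamma+1$ for SCAD.

\begin{theorem}\label{th:sharp}
Fix one of these penalties and fix $\gamma$ and $\eta$. Let $\lam=\lam_0/\eta$, $s\to\infty$ and
$p/s\to\infty$, and put
\[
k^*=\frac{c_\rho}{\eta(1-\eta)}\,s\ln(p/s).
\]
Each assertion about solutions below holds with probability tending to one.
\begin{itemize}
\item[(i)] Fix $\eps\in(0,1)$. For any sequence of $(X,\beta)$, every global solution has
$\rank(X_{\Sh})\le(1+\eps)k^*$. For some sequence, every global solution has
$|\Sh|=\rank(X_{\Sh})\ge(1-\eps)k^*$.
\item[(ii)] For the MCP and SCAD, there are $c>0$ and a sequence of $(X,\beta)$ with
$\kappa_-(p)\to1$ and $|\Sh|\ge c\,s\ln(p/s)$.
\item[(iii)] For the MCP and SCAD, suppose that $\ln(p/s)=O(s)$, and let $1\le m=o(s\ln(p/s))$.
There is a sequence of $(X,\beta)$ with $\kappa_-(m)\to1$ for which $L$ has two distinct local
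minimizers with loss at most $L(\beta)+\lam^2s$.
\end{itemize}
\end{theorem}

Part (i) shows that the leading term of \eqref{size} is attained. By (ii), the order of $|\Sh|$ in
Theorem \ref{th:unique} is correct. By (iii), that theorem becomes false if $CD$ in \eqref{cond} is
replaced by $o(D)$. The examples use $n=p+1$.

\section{Technical Proofs}

We divide $X$ by $\sqrt n$ and $y$ by $\sigma$, multiply $b,\beta,\lam,\lam_0$ by $\sqrt n/\sigma$,
and multiply $L$ and $\rho$ by $n/\sigma^2$. This preserves $\kappa^*$. From now on
\[
y=X\beta+\xi,\quad\xi\sim N(0,I_n),\quad\|x_j\|\le1,\quad L(b)=\|y-Xb\|^2/2+\rho(b),
\]
and $\kappa_-$ refers to $X^\top X$. We have $R=\rho(\beta)$, $\lam\ge1$ and
$D\ge\lam^2s\ge2s\ln(ep/s)\ge2\ln(ep)$. Put
\[
v(b)=X(b-\beta),\qquad c(b)=\|v(b)\|^2/2+\rho(b),\qquad M(\xi)=\sup_b\{\ip\xi{v(b)}-c(b)\}.
\]
Then $L(b)=\|\xi\|^2/2-\ip\xi{v(b)}+c(b)$, and $M$ is finite and convex. Where $M$ is
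differentiable, every global solution has $v(\hb)=\nabla M(\xi)$. We begin with five lemmas. The
comparison with the hard thresholding penalty in the first one follows \cite{She}.

\begin{lemma}\label{lem:noise}
There is an event $\Omega_x$ of probability at least $1-2e^{-x}$ on which, for all $u\in\R^p$ and
all penalties satisfying Assumption \ref{ass},
\[
\ip\xi{Xu}\le\eta\{\|Xu\|^2/2+\rho(u_{S^c})\}+4(s+x)/\eta .
\]
\end{lemma}

\begin{proof}
By the definition of $\lam$ and monotonicity,
\begin{equation}\label{hard}
\rho(t)\ge\rho_H(t):=\{\lam^2-(\lam-|t|)_+^2\}/2\ge\min(\lam|t|,\lam^2)/2 .
\end{equation}
Let $f(u)=\|\xi/\eta-Xu\|^2/2+\rho_H(u_{S^c})$. For $j\notin S$, $f$ is concave in $u_j$ on
$[0,\lam]$ and on $[-\lam,0]$, because $\|x_j\|\le1$. So these coordinates can be moved one at a
time into $\{0\}\cup\{|t|\ge\lam\}$ without increasing $f$. Hence
\[
f(u)\ge\frac{\|\xi\|^2}{2\eta^2}
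-\frac1{2\eta^2}\max_{A\subset S^c}\big\{\|P_{A\cup S}\xi\|^2-\lam_0^2|A|\big\},
\]
and it suffices to bound the maximum by $8(s+x)$. With probability at least $1-e^{-x}$,
$\|P_S\xi\|^2\le2s+4x$. Let $\ell=\ln(ep/s)\ge1$. By Gaussian concentration, outside an event of
probability $\sum_k\binom pke^{-k\ell-s-x}\le e^{-x}$, all $A\subset S^c$ satisfy
\[
\|(P_{A\cup S}-P_S)\xi\|^2\le\Big(\sqrt{|A|}+\sqrt{2|A|\ell+2(s+x)}\Big)^2\le\lam_0^2|A|+4(s+x).
\qedhere
\]
\end{proof}

The second lemma is an exponential, one-sided substitute for Stein's formula that allows jumps. It
rests on the change of variables for gradients of convex functions, as in \cite{McCann}. By
Alexandrov's theorem \cite[Ch.~6]{EG}, $M$ has a second order Taylor expansion at almost every
$\xi$. Its Hessian $H(\xi)\succeq0$ is the density of the absolutely continuous part of the
distributional Hessian.

\begin{lemma}\label{lem:jac}
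Let $t,x>0$. With probability at least $1-e^{-x}$, every global solution satisfies
\[
\rank(X_{\Sh})\ln(1+t)\le\ln\det(I+tH(\xi))\le t\ip\xi{v(\hb)}+t^2\|v(\hb)\|^2/2+x .
\]
\end{lemma}

\begin{proof}
If $M$ is smooth, $\xi\mapsto\xi+t\nabla M(\xi)$ is injective, and a change of variables gives
\[
E\Big[\det(I+tH)\exp\big(-t\ip\xi{\nabla M}-t^2\|\nabla M\|^2/2\big)\Big]\le1 .
\]
In general, apply this to mollifications of $M$. Their gradients and Hessians converge almost
everywhere to $\nabla M$ and $H$ by Lebesgue's differentiation theorem, so Fatou's lemma gives the
same bound. Markov's inequality yields the second inequality of the lemma.

Evaluating the supremum that defines $M(\xi\pm w)$ at $\hb\pm u$ gives
\begin{equation}\label{second}
M(\xi+w)+M(\xi-w)-2M(\xi)\ge2\ip w{Xu}-\|Xu\|^2+2\rho(\hb)-\rho(\hb+u)-\rho(\hb-u).
\end{equation}
For small $u$ supported in $\Sh$, the penalty terms have a nonnegative sum by concavity. Taking
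$w=Xu\to0$ shows that $w^\top Hw\ge\|w\|^2$ on the range of $X_{\Sh}$. So $H$ has at least
$\rank(X_{\Sh})$ eigenvalues that are at least one.
\end{proof}

The third lemma limits the number of separated near-minimizers. The quantity $E_w\max_b\ell_b$ in
its proof is a Wills functional, in the Gaussian form of \cite{Vitale}.

\begin{lemma}\label{lem:near}
Let $\rho$ be continuous and $t,\theta,x>0$. With probability at least $1-e^{-x}$, every finitely
supported distribution $\Pi$ on $\R^p$ satisfies
\begin{multline*}
-\ln E_{b,b'\sim\Pi}\,e^{-\theta^2\|X(b-b')\|^2/8}\\
\le x+\max_{b\in\supp\Pi}\Big\{t\ip\xi{v(b)}+\frac{t^2}2\|v(b)\|^2
+\Big(t+\frac{\theta^2}t\Big)\big(L(b)-\inf L\big)\Big\},
\end{multline*}
where $b$ and $b'$ are independent.
\end{lemma}

\begin{proof}
Let $w\sim N(0,I_n)$ be independent of $\xi$, and let $\varrho^2=t^2+\theta^2$. The vectors
$\xi'=\theta\xi+tw$ and $w'=t\xi-\theta w$ are independent $N(0,\varrho^2I_n)$, and
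$\varrho^2\xi=\theta\xi'+tw'$. Write $v=v(b)$, let $A(b)$ be the expression in braces, and put
\[
\ell_b=\exp(\theta\ip wv-\theta^2\|v\|^2/2),\qquad Z(b)=\ln\ell_b-A(b).
\]
Since $L(b)-\inf L=M(\xi)-\ip\xi v+c(b)$,
\begin{align*}
Z(b)&=-\ip{w'}v-\varrho^2\|v\|^2/2-(\varrho^2/t)\{L(b)-\inf L\}\\
&=(\theta/t)\ip{\xi'}v-\varrho^2\|v\|^2/2-(\varrho^2/t)\{c(b)+M(\xi)\}.
\end{align*}
By the second line, a maximizer of $Z$ over a fixed finite set can be chosen as a function of
$\xi'$ alone. By the first line, $e^Z$ at this maximizer has conditional mean at most one given
$\xi'$. Monotone convergence and continuity give $E\sup_be^{Z(b)}\le1$. So with probability at
least $1-e^{-x}$ in $\xi$, we have $E_w\sup_be^{Z(b)}\le e^x$.

For such $\xi$ and any $\Pi$, with maxima over $\supp\Pi$, we get
$E_w\max\ell_b\le\exp\{x+\max A(b)\}$. By the Cauchy--Schwarz inequality,
\[
1=(E_wE_\Pi\ell_b)^2\le\Big(E_w\big[(\max\ell_b)^{1/2}E_\Pi\ell_b^{1/2}\big]\Big)^2
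\le E_w\max\ell_b\cdot E_{b,b'\sim\Pi}E_w\sqrt{\ell_b\ell_{b'}} .
\]
Finally, $E_w\sqrt{\ell_b\ell_{b'}}=\exp(-\theta^2\|X(b-b')\|^2/8)$.
\end{proof}

We next recall Maurey's sampling argument, in the form of the transfer principle of \cite{Oliveira}.
For integers $m\ge2$ and all $h\in\R^p$,
\begin{equation}\label{transfer}
\|Xh\|^2\ge\kappa_-(m)\|h\|^2-\|h\|_1^2/(m-1).
\end{equation}
To see this, let $\|h\|_1=1$ and $G=X^\top X-\kappa_-(m)I$. Let $\bar h$ be the average of $m$
independent vectors equal to $\sgn(h_j)e_j$ with probability $|h_j|$. Then
$0\le E\bar h^\top G\bar h\le(1-1/m)h^\top Gh+1/m$.

Until the end of Subsection \ref{pf:gauss}, we assume $\kappa^*+\mu\le1$, and constants depend only
on $(\eta,\mu)$.

\begin{lemma}\label{lem:loc}
There is $C_1\ge1$ such that, if $\kappa_-(C_1D/\lam^2)\ge\mu/2$, then on $\Omega_D$
\[
|\ip\xi{v(b)}|+\|v(b)\|^2+\|b-\beta\|^2+\lam\|b-\beta\|_1\le C_1D
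\]
for all $b\in\cB$ and for all $b$ with $L(b)\le L(\beta)+2D$.
\end{lemma}

\begin{proof}
First let $L(b)\le L(\beta)+KD$ for a constant $K$, and put $\Delta=b-\beta$. Below, $C$ may depend
on $K$ but not on $C_1$, and \eqref{transfer} is used with $m=\lfloor C_1D/\lam^2\rfloor$ and $C_1$
large. Lemma \ref{lem:noise} and subadditivity of $\rho$ give
$(1-\eta)\{\|X\Delta\|^2/2+\rho(\Delta_{S^c})\}\le\rho(\Delta_S)+CD$. Hence
\[
Q:=\|X\Delta\|^2+\rho(\Delta)\le C\{\rho(\Delta_S)+D\}.
\]
We claim that $Q\le CD$. This is clear unless $\rho(\Delta_S)>D$. In that case
$\rho(\Delta_{A^c})\le C\rho(\Delta_A)$, where $A$ indexes the $s$ largest $|\Delta_j|$. Since
$\rho(t)/t$ is nonincreasing, $\|\Delta_{A^c}\|_1\le C\|\Delta_A\|_1$, as in
\cite[Proposition 2]{ZZ}. Thus $\|\Delta\|_1\le C\sqrt s\|\Delta\|$, and \eqref{transfer} gives
$\|\Delta\|^2\le4Q/\mu$. So $Q\le C\lam\sqrt s\|\Delta\|\le C\sqrt{DQ}$, which proves the claim.

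By \eqref{hard}, at most $CD/\lam^2$ of the $|\Delta_j|$ exceed $\lam$, and the others sum to at
most $CD/\lam$. So $\lam\|\Delta\|_1\le CD+C\sqrt D\|\Delta\|$. Inserting this in \eqref{transfer}
gives $\|\Delta\|^2\le CD$, and then $\lam\|\Delta\|_1\le CD$. Lemma \ref{lem:noise} with
$u=\pm\Delta$ bounds the inner product.

Applying this to the penalty $\lam|t|$ gives $\lam\|\hb^{(\ell_1)}-\beta\|_1\le C'D$. Since $L$ is
the Lasso loss minus $q$, and $q$ is $\lam$-Lipschitz in $\ell_1$, we have
$L(\hb^{(\ell_1)})\le L(\beta)+C'D$. Now take $K=\max(2,C')$.
\end{proof}

Put
\[
a=C_1D/\lam,\qquad k=\lceil2(C_1+1)D\rceil,\qquad\kappa'=\kappa^*+\mu/2 .
\]
For a global solution $\hb$, the vector $\widehat g=X^\top(y-X\hb)+q'(\hb)$ lies in
$\lam\partial\|\hb\|_1$. Define
\[
\tau_j=\lam-|\widehat g_j|,\qquad B(h)=\lam\|\hb+h\|_1-\lam\|\hb\|_1-\ip{\widehat g}h .
\]
Then $\tau_j\ge0$, $\tau_j=0$ on $\Sh$, and $B(h)\ge\sum_j\tau_j|h_j|$. Both uniqueness theorems
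reduce to the inequality
\begin{equation}\label{key}
\|Xh\|^2+B(h)\ge\kappa'\|h\|^2\qquad\text{whenever }\|h\|_1\le2a .
\end{equation}

\begin{lemma}\label{lem:reduce}
Suppose that $\kappa_-(C_1D/\lam^2)\ge\mu/2$ and $\kappa_-(k+1)>0$. Let $\Omega'$ be the
intersection of $\Omega_D$ with the event of Lemma \ref{lem:jac} for $(t,x)=(1,D)$. On $\Omega'$, a
global solution exists, and every global solution has $|\Sh|\le k$. If \eqref{key} also holds for
one of them, then (i)--(iii) of Theorem \ref{th:unique} hold.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:loc}, $\cB$ is compact, which gives existence. Lemmas \ref{lem:jac} and
\ref{lem:loc} give $\rank(X_{\Sh})\le k$, and so $|\Sh|\le k$.

Let $b\in\cB$, $h=b-\hb$ and $Q=\|Xh\|^2+B(h)$. Then $\|h\|_1\le2a$. The remainder
$q(b)-q(\hb)-\ip{q'(\hb)}h$ lies in $[0,\kappa^*\|h\|^2/2]$, so
\begin{equation}\label{sandwich}
\|Xh\|^2/2+B(h)-\kappa^*\|h\|^2/2\le L(\hb+h)-L(\hb)\le\|Xh\|^2/2+B(h).
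\end{equation}
This holds for every $h\in\R^p$. With \eqref{key} it gives $L(b)-L(\hb)\ge\mu\|h\|^2/4$, and (i)
follows. For $g\in\partial L(b)$, convexity of the $\ell_1$ norm and \eqref{key} give
\[
\ip gh\ge Q-\kappa^*\|h\|^2\ge(\mu/2)\max(\|h\|^2,Q).
\]
Hence $\|h\|\le2\|g\|/\mu$ and $L(b)-L(\hb)\le Q\le4\|g\|^2/\mu^2$. This proves (ii).

For (iii), let $\delta=b^{i+1}-b^i$. The point $b^{i+1}$ minimizes a $\Lambda$-strongly convex
majorant of $L$ that agrees with $L$ at $b^i$. So $L(b^{i+1})\le L(b^i)-\Lambda\|\delta\|^2/2$, and
the iterates stay in $\cB$. The vector $(X^\top X-\Lambda I)\delta-q'(b^{i+1})+q'(b^i)$ belongs to
$\partial L(b^{i+1})$ and has norm at most $2\Lambda\|\delta\|$. By (ii),
\[
L(b^{i+1})-L(\hb)\le(32\Lambda/\mu^2)\{L(b^i)-L(b^{i+1})\}.
\]
This is the stated rate, since $|L(b)-L(\beta)|\le C_1D$ on $\cB$ by Lemma \ref{lem:loc}.
\end{proof}

\subsection{Proof of Theorem \ref{th:size}}

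Let $v=v(\hb)$ and $\zeta=4(s+x)/\eta$. Since $L(\hb)\le L(\beta)$, we have
$c(\hb)\le R+\ip\xi v$. On $\Omega_x$ we also have $\ip\xi v\le\eta c(\hb)+\zeta$. Therefore
\begin{equation}\label{basic}
c(\hb)\le\frac{R+\zeta}{1-\eta},\qquad\ip\xi v\le\frac{\eta R+\zeta}{1-\eta}.
\end{equation}
The first bound is \eqref{pred}. Lemma \ref{lem:jac} and $\ln(1+t)\ge t/(1+t)$ give
\[
\rank(X_{\Sh})\le(1+t)\Big\{\frac{(\eta+t)R+(1+t)\zeta}{1-\eta}+\frac xt\Big\},
\]
which implies \eqref{size}.

Now let $b$ be any vector, and suppose that $Xu=0$ for some $u\ne0$ supported in $\supp(b)$.
Consider the largest closed interval of $t$ around $0$ on which no coordinate of $b+tu$ changes
sign. It has a finite endpoint, and $\rho(b+tu)$ is concave and nonnegative on it. So the minimum
is attained at a finite endpoint, where the support is smaller. Repeating this step shows that
\begin{equation}\label{reduce}
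\text{every $b$ can be replaced by one that uses linearly independent columns and has no larger loss.}
\end{equation}
This proves the claim for sparsest solutions. If $b$ is a global solution, then the concave function
has an interior minimum and is constant. Each term $\rho(b_j+tu_j)$ is then affine. So $\rho$ is
linear on $[0,|b_j|]$ for a coordinate $j$ that vanishes at the endpoint. \qed

\subsection{Proof of Theorem \ref{th:unique}}

Let $d=\lceil C_2D\rceil$ and $m=1+\lceil128d/\mu\rceil$, where $C_2$ is large; in particular
$d\ge\max(4k,4C_1^2D)$. Choose $C$ so that $m\le CD$. By Lemma \ref{lem:reduce}, it suffices to
prove \eqref{key} on $\Omega'$ outside an event of probability $2e^{-D}$. If $m\ge p$, then
\eqref{key} follows from \eqref{cond}, so assume that $m<p$.

\emph{Step 1: two events.} Let $\omega_0=p^{-7}$. Suppose that $\tau_j\le\omega_0$ for $d$ indices
outside $\Sh$, forming a set $T$. The $k$-sparse vectors $b$ with $\|b-\beta\|_1\le a$ have a fixed
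$\omega_0$-net in $\ell_1$ of size at most $p^k(1+2a/\omega_0)^k\le p^{10k}$. For some net point
$b'$, the numbers $|x_j^\top(y-Xb')|$, $j\in T$, are all within $2\omega_0$ of $\lam$. For fixed
$(b',T)$, this confines $X_T^\top\xi$ to $2^d$ cubes of side $4\omega_0$, and the density of
$X_T^\top\xi$ is at most $(2\pi\mu)^{-d/2}$. The total probability is at most
$p^{10k}(4p\omega_0/\sqrt\mu)^d\le p^{10k-4d}\le e^{-D}$. So we may assume that
\begin{equation}\label{few}
\#\{j\notin\Sh:\tau_j\le p^{-7}\}<d .
\end{equation}
We also assume the conclusion of Lemma \ref{lem:near} with $t=256/\mu$ and $x=2D$, for all powers
of two $\theta\in[1,p^8]$. There are at most $e^D$ such values, so this costs probability at most
$e^{-D}$.

\emph{Step 2: a violating direction is spread out.} Suppose that $h$ violates \eqref{key}. Put
$\omega=\|h_{\Sh^c}\|_1/d$. By \eqref{transfer},
\[
\frac\mu2\|h\|^2\le\frac{\|h\|_1^2}{m-1}\le\frac{2k\|h\|^2+2d^2\omega^2}{m-1}.
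\]
By the choice of $m$, this gives $\omega>0$ and
\begin{equation}\label{spread}
\|Xh\|^2+B(h)\le\|h\|^2\le d\omega^2/16 .
\end{equation}
Also $d\omega^2\le4a^2/d\le D$, so $\omega\le1$. Define a distribution on $\Sh^c$ by
$\pi_j=|h_j|/(d\omega)$. By \eqref{spread} and the Cauchy--Schwarz inequality,
\begin{equation}\label{quarter}
\pi(A)\le1/4\qquad\text{whenever }|A|\le d .
\end{equation}
Moreover $\sum_j\pi_j\tau_j\le B(h)/(d\omega)\le\omega/16$, so $\pi\{j:\tau_j\le\omega\}\ge15/16$.
By \eqref{few} and \eqref{quarter}, $\omega>p^{-7}$. Hence one of our values of $\theta$ satisfies
$8/\mu\le\theta^2\omega^2\le32/\mu$.

\emph{Step 3: many near-minimizers.} Draw $J_1,\ldots,J_d$ independently from $\pi$, and set
\[
\widetilde h=h_{\Sh}+\omega\sum_{i=1}^d\sgn(h_{J_i})e_{J_i}.
\]
In this step, expectations refer to these draws only. We have $E\widetilde h=h$ and
$E\|X\widetilde h\|^2\le\|Xh\|^2+d\omega^2$. The function $B$ is separable, and in each coordinate
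outside $\Sh$ it is linear on both half-lines. So $EB(\widetilde h)=B(h)$. By \eqref{sandwich} and
\eqref{spread}, the nonnegative variable $L(\hb+\widetilde h)-L(\hb)$ has mean at most $d\omega^2$.
It is therefore at most $2d\omega^2\le2D$ with probability at least $1/2$. Let $\Pi$ be the law of
$\hb+\widetilde h$ conditioned on this event. Lemma \ref{lem:loc} applies on its support.

Let $\widetilde h'$ be an independent copy of $\widetilde h$, and let $Y$ count its draws that fall
outside $\{J_1,\ldots,J_d\}$. Since $\widetilde h-\widetilde h'$ is $2d$-sparse,
\[
\|X(\widetilde h-\widetilde h')\|^2\ge\mu\|\widetilde h-\widetilde h'\|^2\ge\mu\omega^2Y .
\]
By \eqref{quarter}, $Ee^{-Y}\le\{1/4+3/(4e)\}^d\le e^{-d/2}$. Conditioning both copies multiplies
this bound by at most four. Lemma \ref{lem:near} now gives
\[
d/2-\ln4\le2D+t^2C_1D+2tD+2d\theta^2\omega^2/t\le(2+t^2C_1+2t)D+d/4 .
\]
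This is false for large $C_2$. Hence \eqref{key} holds. \qed

\subsection{Proof of Theorem \ref{th:gauss}}\label{pf:gauss}

We use Gordon's inequality \cite{Gordon}: if $Z$ is an $N\times p$ standard Gaussian matrix and $T$
is a subset of the unit sphere with Gaussian width $w(T)$, then
\begin{equation}\label{gordon}
P\Big\{\inf_{u\in T}\|Zu\|<\sqrt{N-1}-w(T)-t\Big\}\le e^{-t^2/2},\qquad t>0.
\end{equation}
Step 1 below leaves out one column at a time, a device used for the Lasso in \cite{JM}. Step 3 is a
Kac--Rice argument; see \cite{AW}, and \cite{MS} for its use in empirical risk minimization.

Let $\eps>0$ be a small constant, chosen below. We may assume that $D/n$ is smaller than any
prescribed constant. Let $\Omega$ be the event that $\Omega'$ occurs, all $\|x_j\|\le1$,
$\|\xi\|^2\ge n/2$, $\kappa_-(n)>0$ and $\kappa_-(C_1D/\lam^2)\ge\mu/2$. For
$m_1=\min(p,\lceil C_1D/\lam^2\rceil)\ge s$ we have $\ln\binom p{m_1}\le m_1\ln(ep/s)\le C_1D$. So
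\eqref{gordon}, $\chi^2$ tail bounds and union bounds give $P(\Omega^c)\le3e^{-D}+Ce^{-cn}$.

On $\Omega$, all global solutions are $k$-sparse and almost surely have the same fit
$X\beta+\nabla M(\xi)$. Since $2k\le n$, the global solution is unique. Also
$\|y-X\hb\|^2\ge n/4$. It remains to prove \eqref{key}.

\emph{Step 1: few $\tau_j$ are small.} For $j\notin S$, define $M_j$ like $M$ with the constraint
$b_j=0$. Put $r=\xi-\nabla M(\xi)$ and $r_j=\xi-\nabla M_j(\xi)$, which exist almost surely. The
vector $r$ is the gradient of $\inf L$ with respect to $y$. Replacing $y$ by $y+tx_j$ changes
$\inf L$ by at most $\lam|t|$, so $|x_j^\top r|\le\lam$.

Let $I=\{j\notin S:M_j(\xi)<M(\xi)\}$. By \eqref{reduce}, $\inf L$ equals the infimum over vectors
supported in some one set of size at most $n$, so $|I|\le n$. On $\Omega$ we have $I\subset\Sh$.
Thus $E|I|\le k+nP(\Omega^c)$. For $j\notin I\cup S$, the function $M-M_j\ge0$ vanishes at $\xi$,
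so $r_j=r$. In particular, $|x_j^\top r_j|>\lam$ implies $j\in I$.

The vector $r_j$ depends only on $\xi$ and the other columns. Given these, $Y=x_j^\top r_j$ is
Gaussian, with variance at least $\mu/4$ if $\|r_j\|^2\ge n/4$. For such a variable and
$0\le\tau\le\lam$,
\[
P(Y\ge\lam-\tau)\le s/p+e^{8\lam\tau/\mu}P(Y>\lam).
\]
Indeed, if the standardized value of $\lam-\tau$ is at least $\lam$, the left side is at most
$e^{-\lam^2/2}\le s/p$. Otherwise the two standardized levels differ by at most $2\tau/\sqrt\mu$.
The normal hazard rate at $z$ is at most $1+z_+$, hence at most $4\lam/\sqrt\mu$ between these
levels, and the bound follows. The same bound holds for $-Y$. Summing over $j$ gives
\[
E\big[1_\Omega\,\#\{j:\tau_j\le\tau\}\big]\le k+3s+e^{8\lam\tau/\mu}E|I| .
\]
This extends to all $\tau\ge0$, because $\tau_j\le\lam$. Integrating against the exponential density
with rate $16\lam/\mu$ yields $E[1_\Omega\sum_je^{-16\lam\tau_j/\mu}]\le k+3s+2E|I|$. So, outside
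an event of probability $C(e^{-D}+D/n)/\eps$, $\Omega$ occurs and
\begin{equation}\label{slack}
\sum_je^{-16\lam\tau_j/\mu}<\eps n .
\end{equation}

\emph{Step 2: a fixed point of the parameter space.} For $z\in\R^p$, put $b=\soft(z,\lam)$,
$\Delta=b-\beta$, $\tau_j(z)=(\lam-|z_j|)_+$ and
\[
U(z)=X^\top(Xb-y)-q'(b)+z-b\ \in\ \partial L(b).
\]
Let $\cZ$ be the deterministic open set on which $\|\Delta\|_1<2a$, $\|\Delta\|^2<\eps n$, and the
$\tau_j(z)$ satisfy \eqref{slack}. Fix $z\in\cZ$, and let $W_z=X^\top P^\perp X$, where $P^\perp$
projects onto the orthogonal complement of $y-Xb=\xi-X\Delta$. The rows of $(X,\,y-Xb)$ are iid
Gaussian. Regressing $X$ on $y-Xb$ shows that $W_z$ is independent of $X^\top(y-Xb)$, and hence of
$U(z)$. It also shows that $nW_z$ is Wishart with $n-1$ degrees of freedom and scale matrix
\[
\Sigma_z=(\Sigma^{-1}+\Delta\Delta^\top/n)^{-1},\qquad
(\kappa^*+\mu-\eps)I\preceq\Sigma_z\preceq\Sigma .
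\]
Let $\cG_z$ be the event that
\[
h^\top W_zh+\sum_j\tau_j(z)|h_j|\ge\kappa'\|h\|^2\qquad\text{whenever }\|h\|_1\le4a .
\]
Only vectors $h\neq0$ with $\sum_j\tau_j(z)|h_j|\le\|h\|^2$ need to be checked. Let
$\zeta\sim N(0,\Sigma_z)$ and $w_j=\{32\lam\tau_j(z)/\mu\}^{1/2}$. For those $h$,
\[
\ip\zeta h\le\|(|\zeta|-w)_+\|\,\|h\|+\sum_jw_j|h_j|
\le\Big\{\|(|\zeta|-w)_+\|+\sqrt{128\lam a/\mu}\Big\}\|h\| .
\]
Here $E\|(|\zeta|-w)_+\|^2\le\sum_je^{-w_j^2/2}<\eps n$ and $128\lam a/\mu\le\eps n$. So for
$\eps\le\mu/2$, the set of unit vectors $\Sigma_z^{1/2}h/\|\Sigma_z^{1/2}h\|$ has width at most
$\sqrt{8\eps n/\mu}$. For small $\eps$ and large $n$,
\[
(\kappa^*+\mu-\eps)\Big(\sqrt{1-2/n}-\sqrt{8\eps/\mu}-\mu/10\Big)^2\ge\kappa' .
\]
Then \eqref{gordon} gives $P(\cG_z^c)\le e^{-\mu^2n/200}\le1/2$. We also require
$(4/\mu)^\eps\le e^{\mu^2/400}$.

\emph{Step 3: passing to the random solution.} Let $u$ be a random vector in $\R^p$ with a density
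$f$, independent of the data. At most one $z\in\cZ$ has both $U(z)=u$ and $\cG_z$. Indeed, for two
such points $z,z'$ and $h=b'-b$, the relation $W_z\preceq X^\top X$ gives
\[
0=\ip{U(z')-U(z)}h\ge\|Xh\|^2+\sum_j\tau_j(z)|h_j|-\kappa^*\|h\|^2\ge\mu\|h\|^2/2 .
\]
So $b=b'$, and then $z=z'$.

The map $U$ is Lipschitz. For almost every $z$, its Jacobian determinant is
$J(z)=\det\{X_A^\top X_A-\operatorname{diag}q''(b_A)\}$, where $A=\supp(b)$. On $\cZ$ we have
$|A|<\eps n$. On $\Omega$ this matrix has nuclear norm at most $2|A|$, so $|J(z)|\le2^{\eps n}$. On
$\cG_z$ its eigenvalues are at least $\mu/2$, so $J(z)\ge(\mu/2)^{\eps n}$. By the independence in
Step 2,
\[
E\big[f(U(z))|J(z)|1_{\Omega\cap\cG_z^c}\big]\le2^{\eps n}e^{-\mu^2n/200}Ef(U(z))
\le2e^{-\mu^2n/400}E\big[f(U(z))|J(z)|1_{\cG_z}\big].
\]
Integrate over $z\in\cZ$. By the area formula \cite[Ch.~3]{EG}, the two outer integrals are the
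expected numbers of solutions of $U(z)=u$ in $\cZ$ with the indicated property. The one on the right
is at most one. Therefore
\begin{equation}\label{KR}
P\big(\Omega,\text{ and some $z\in\cZ$ has $U(z)=u$ while $\cG_z$ fails}\big)\le2e^{-\mu^2n/400}.
\end{equation}

Finally, suppose that $\Omega$ and \eqref{slack} hold but \eqref{key} fails. The point
$\widehat z=\hb+\widehat g$ lies in $\cZ$, and $\tau_j(\widehat z)=\tau_j$. Some $h$ with
$\|h\|_1\le2a$ has $\|Xh\|^2+\sum_j\tau_j|h_j|<\kappa'\|h\|^2$. So all $z$ near $\widehat z$ lie in
$\cZ$, and $\cG_z$ fails for them. Let $b_u$ minimize $L(b)-\ip ub$ over $\|b-\hb\|\le1$. Since
$\hb$ is the unique global solution, $b_u\to\hb$ as $u\to0$. For small $u$, stationarity shows that
\[
z_u=b_u+u+q'(b_u)+X^\top(y-Xb_u)
\]
satisfies $\soft(z_u,\lam)=b_u$ and $U(z_u)=u$. Also $z_u\to\widehat z$. So the event in \eqref{KR}
occurs for all small $u$. Take $u=u_0/i$ with $u_0$ standard Gaussian and $i\to\infty$. By Fatou's
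lemma, the present situation has probability at most $2e^{-\mu^2n/400}\le CD/n$. Step 1 and Lemma
\ref{lem:reduce} complete the proof. \qed

\subsection{Proof of Theorem \ref{th:sharp}}

Here constants depend on $(\gamma,\eta,\eps)$, and $\lam_0^2\sim2\ln(p/s)\to\infty$. Let
$\kappa_0=1/\gamma$ for the MCP and $\kappa_0=0$ for the other two penalties. Then
$c_\rho=2\gamma^*(1-\kappa_0)$.

\medskip\noindent\emph{Upper bound in (i).} Take $x=s$ and $t=1/\lam$, and note that
$R\le\gamma^*\lam^2s$. For SCAD and capped-$\ell_1$, the bound follows from \eqref{size}.

For the MCP, let $A=\{j:0<|\hb_j|<\gamma\lam\}$. By \eqref{pred}, $|\Sh\setminus A|=O(s)$. For small
$u$ supported in $A$, the penalty terms in \eqref{second} sum to $\kappa_0\|u\|^2$. By scaling,
\[
w^\top Hw\ge2\ip w{X_Au}-u^\top(X_A^\top X_A-\kappa_0I)u\qquad\text{for all }w\in\R^n,\ u\in\R^A .
\]
The right side must be bounded above in $u$ for each $w$. So the eigenvalues $\nu_i$ of
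$X_A^\top X_A$ exceed $\kappa_0$, and $H\succeq X_A(X_A^\top X_A-\kappa_0I)^{-1}X_A^\top$. The
nonzero eigenvalues of the last matrix are $\nu_i/(\nu_i-\kappa_0)$. The function
$\ln\{1+t\nu/(\nu-\kappa_0)\}$ is convex and decreasing in $\nu$, and the $\nu_i$ have mean at most
one. Hence $\ln\det(I+tH)\ge|A|\ln\{1+t/(1-\kappa_0)\}$. Lemma \ref{lem:jac} and \eqref{basic} now
give
\[
|A|\le(1+o(1))(1-\kappa_0)\frac{\eta\gamma^*\lam^2s}{1-\eta}=(1+o(1))k^* .
\]

\medskip\noindent\emph{Notation for the examples.} Let $e_0,\ldots,e_p$ be an orthonormal basis of
$\R^n$, and let $\xi_j=\ip\xi{e_j}$. For fixed $\alpha>0$, define $t_\alpha$ by
$pP(\xi_1>t_\alpha)=\alpha s\lam_0^2$. Then $t_\alpha\sim\lam_0$. By Mills' ratio and Chebyshev's
inequality, over any fixed set of $(1-o(1))p$ indices,
\begin{equation}\label{lln}
\#\{j:\xi_j>t_\alpha\}=(1+o_P(1))\alpha s\lam_0^2,\qquad
\sum_j(\xi_j-t_\alpha)_+=(1+o_P(1))\alpha s\lam_0 .
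\end{equation}
For fixed $c>0$, the terms exceeding $c\lam$ contribute $o_P(s\lam_0)$ to this sum. Also, with
probability tending to one, a fixed set of at least $p/3$ indices contains at least $c_\alpha s\lam^2$
indices with $\xi_j>t_\alpha+1/\lam$, where $c_\alpha>0$.

\medskip\noindent\emph{Lower bound in (i).} Let $S=\{1,\ldots,s\}$ and $u=s^{-1/2}\sum_{j\in S}e_j$.
Put
\[
K=\frac{\gamma+\sqrt{2\gamma^*}+1}\eps,\qquad
T_0=\frac{(1-\eps)\gamma^*\lam^2s}{\lam-\lam_0},\qquad
\theta=\frac{K\lam\sqrt s}{T_0}\to0,\qquad\omega=\sqrt{1-\theta^2}.
\]
For $j\in S$ take $x_j=e_j$ and $\beta_j=K\lam$. For $j\notin S$ take $x_j=\omega e_j+\theta u$.
Then $X$ has full column rank. With $T(b)=\sum_{j\notin S}b_j$, the loss equals, up to a term free
of $b$,
\[
\sum_{j\in S}\Big\{\tfrac12\big(K\lam(1-T(b)/T_0)+\xi_j-b_j\big)^2+\rho(b_j)\Big\}
+\sum_{j\notin S}\Big\{\tfrac12\omega^2b_j^2-\omega\xi_jb_j+\rho(b_j)\Big\}.
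\]
Set $b_S=0$ and spread the mass $T_0$ equally over $\{j\notin S:\xi_j>t_1\}$. By \eqref{lln}, the
value is at most
\[
(\lam-\omega t_1)T_0+O_P(s)=(1-\eps+o_P(1))\gamma^*\lam^2s .
\]
Now consider any $b$ with $T(b)\le(1-\eps)T_0$. By the choice of $K$, each term of the first sum
with $\xi_j\ge-\lam$ is at least $\gamma^*\lam^2$. Since $\rho(b_j)\ge\rho(\omega b_j)$ and $\lam$
is the threshold level, the second sum is at least
$-\sum_j\xi_j^2I(|\xi_j|>\lam)/2=-O_P(s\lam)$. So the value is at least
$(1-o_P(1))\gamma^*\lam^2s$. It follows that $T(\hb)>(1-\eps)T_0$ with probability tending to one.

Define $\tau$ by $\theta\ip u{y-X\hb}=\lam-\omega\tau$. For $j\notin S$,
\[
x_j^\top(y-X\hb)=\lam+\omega(\xi_j-\tau)-\omega^2\hb_j .
\]
Hence $\xi_j>\tau$ implies $\hb_j\ne0$. If $\hb_j>0$, then $\rho$ is differentiable at $\hb_j$,
since a minimum cannot occur at a concave kink, and
\[
\omega(\xi_j-\tau)=\omega^2\hb_j+\rho'(\hb_j)-\lam .
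\]
The right side equals $(\omega^2-\kappa_0)\hb_j$ when $\hb_j<\lam/2$, and it is always at least
$c\hb_j$ for some $c>0$. For the MCP and SCAD, the second fact follows from $\kappa^*<1$. For
capped-$\ell_1$ with $\hb_j>\gamma\lam/2$, comparing $\hb_j$ with $(\hb_j-\lam)_+$ forces
$\hb_j\ge(1+\gamma)\lam/2$, which gives the same fact.

Let $\alpha=(1-\eps)^3(1-\kappa_0)\gamma^*/\{\eta(1-\eta)\}$. If $\tau\ge t_\alpha$, these facts and
\eqref{lln} give
\[
T(\hb)\le(1+o_P(1))\frac{\alpha s\lam_0}{1-\kappa_0}=(1+o_P(1))(1-\eps)^2T_0,
\]
a contradiction. So $\tau<t_\alpha$ with probability tending to one, and then
$|\Sh|\ge(1+o_P(1))\alpha s\lam_0^2=(1+o_P(1))(1-\eps)^3k^*$. Replacing $\eps$ by $\eps/4$ proves
(i).

\medskip\noindent\emph{Proof of (ii).} We use one family of designs for (ii) and (iii). Among the
indices $s\le j<p$, let $\varsigma_j=1$ and $\varsigma_j=-1$ on $\lfloor(p-s)/2\rfloor$ indices
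each. Let $\varsigma_j=0$ for all other $j<p$. Take $\theta=s^{-1/4}$, a sequence
$\vartheta\to0$, and $\omega=(1-\theta^2-\vartheta^2)^{1/2}$. Set
\[
x_j=\omega e_j+\theta e_0+\vartheta\varsigma_je_p\quad(j<p),\qquad x_p=e_p .
\]
Let $\beta_j=\lam_0/2$ for $j<s$, $\beta_p=(\gamma+1)\lam$, and $\beta_j=0$ otherwise. For
$\delta\in\R$, let $b(\delta)\in\R^{p-1}$ minimize the strongly convex function
\[
L_\delta(b)=\sum_{j<p}\Big\{\tfrac12(\omega\beta_j+\xi_j-\omega b_j)^2+\rho(b_j)
-\delta\varsigma_jb_j\Big\}+\tfrac12\Big(\xi_0+\theta\sum_{j<p}(\beta_j-b_j)\Big)^2 .
\]
The full loss is
\begin{equation}\label{split}
L(b,b_p)=L_0(b)+\tfrac12\Big(\beta_p+\xi_p-b_p-\vartheta\sum_{j<p}\varsigma_jb_j\Big)^2+\rho(b_p).
\end{equation}
The optimality conditions for $L_\delta$ are
\[
b_j(\delta)=\Theta\big(V(\delta)+\delta\varsigma_j+\omega^2\beta_j+\omega\xi_j\big),\qquad
V(\delta)=\theta\xi_0+\theta^2\sum_{j<p}\{\beta_j-b_j(\delta)\}.
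\]
Here $\Theta$ is the inverse of $t\mapsto\omega^2t+\partial\rho(t)$. It is continuous and odd,
vanishes on $[-\lam,\lam]$, and has slopes in $[1,C_*]$ elsewhere, where $C_*=2/(1-\kappa^*)$.

Write $V(0)=\lam-\omega\tau$ and let $\alpha=1/(4C_*)$. Suppose that $\tau\ge t_\alpha$. Then
$V(0)\le\lam$, so
\[
\sum_{j<p}b_j(0)\ge(s-1)\lam_0/2-(\lam+|\xi_0|)\sqrt s=(1/2-o_P(1))s\lam_0 .
\]
On the other hand, $\omega\beta_j\le t_\alpha$ for $j<p$, so \eqref{lln} gives
\[
\sum_{j<p}b_j(0)\le C_*\sum_{j<s}|\xi_j|+C_*\sum_{s\le j<p}(\xi_j-t_\alpha)_+
=(1/4+o_P(1))s\lam_0 .
\]
Thus $\tau<t_\alpha$ with probability tending to one. In that case $\xi_j>t_\alpha+1/\lam$ implies
$b_j(0)\ge1/\lam$. So, with probability tending to one,
\begin{equation}\label{groups}
\#\{j:\varsigma_j=\varsigma,\ b_j(0)\ge1/\lam\}\ge cs\lam^2\qquad\text{for }\varsigma=\pm1 .
\end{equation}
If $\vartheta=0$, then $\kappa_-(p)\ge\omega^2\to1$, and the first $p-1$ coordinates of $\hb$ equal
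$b(0)$. This proves (ii).

\medskip\noindent\emph{Proof of (iii).} Take $\vartheta=\{\max(m,s)\,s\lam^2\}^{-1/4}$. Then
$\vartheta^2\max(m,s)\to0$ and $\vartheta^2s\lam^2\to\infty$. Since $\lam^2=O(s)$, also
$\vartheta s\to\infty$. For $m$-sparse $h$ we have $\|Xh\|\ge(\omega-\vartheta\sqrt m)\|h\|$, so
$\kappa_-(m)\to1$.

The function $F(\delta)=\sum_j\varsigma_jb_j(\delta)$ is nondecreasing, because it is the derivative
of the convex function $-\min L_\delta$. Theorem \ref{th:size}, applied to $L_0$, gives
$\sum_{s\le j<p}b_j(0)^2=O_P(s\lam^2)$. These coordinates are exchangeable and
$\sum_j\varsigma_j=0$. So, given their unordered values, $F(0)^2$ has mean at most
$2\sum_{s\le j<p}b_j(0)^2$. Hence
\begin{equation}\label{F0}
\vartheta F(0)=O_P(\vartheta\lam\sqrt s)=o_P(\lam).
\end{equation}

We claim that \eqref{groups} implies $F(\delta)-F(0)\ge c\delta s\lam^2$ for $0<\delta\le1/\lam$.
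Let $N_+,N_-,N_0$ be the sums of $b_j(\delta)-b_j(0)$ over the indices with $\varsigma_j=1,-1,0$.
Then
\[
F(\delta)-F(0)=N_+-N_-,\qquad V(\delta)-V(0)=-\theta^2(N_++N_-+N_0).
\]
If $V(\delta)\ge V(0)$, the arguments of $\Theta$ with $\varsigma_j=1$ rise by at least $\delta$.
Then $N_+\ge c\delta s\lam^2$ and $N_0\ge0$, which forces $N_-\le0$. If $V(\delta)<V(0)$, the
arguments with $\varsigma_j=-1$ fall by at least $\delta$. Then $N_-\le-c\delta s\lam^2$ and
$N_0\le0$, which forces $N_+\ge0$. This proves the claim. By monotonicity and \eqref{F0},
\begin{equation}\label{F1}
\vartheta F(\vartheta\lam)/\lam\ge c\min(\vartheta^2s\lam^2,\vartheta s)-o_P(1)\to\infty
\end{equation}
in probability. The remaining statements hold with probability tending to one.

The first local minimizer is $(b(0),b_p)$ with $b_p=\beta_p+\xi_p-\vartheta F(0)$. It minimizes
\eqref{split} with the term $\rho(b_p)$ removed. By \eqref{F0}, $b_p>\gamma\lam$, so $\rho$ is
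constant near $b_p$ and equal to $\rho(\beta_p)$. Hence this point is a local minimizer of $L$ with
loss at most $L(\beta)$.

For the second, let $\widetilde b$ minimize the strongly convex function $L(\cdot,0)$, and put
$r=\beta_p+\xi_p-\vartheta\sum_j\varsigma_j\widetilde b_j$. The optimality conditions show that
$\widetilde b=b(\vartheta r)$, so $r=\beta_p+\xi_p-\vartheta F(\vartheta r)$. Monotonicity and
\eqref{F0} exclude $r\le0$, and \eqref{F1} excludes $r\ge\lam$. Since $|r|<\lam=\rho'(0+)$, formula
\eqref{split} gives $L(b,b_p)\ge L(b,0)\ge L(\widetilde b,0)$ near $(\widetilde b,0)$. So this point
is a local minimizer, and it differs from the first. Its loss is at most
\[
L(\beta_1,\ldots,\beta_{p-1},0)=L(\beta)+O_P(\lam^2)\le L(\beta)+\lam^2s .
\]
This completes the proof. \qed

\end{document}
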